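# Categorical Reflow Need Not Terminate: Polynomial Lower Bounds for Binary Sequences of Fixed Length

Claude

*Autonomous unpublished manuscript*

## Abstract

ReSFlow generates categorical data by repeatedly rectifying a flow along Fisher–Rao geodesics. The best of its first $N$ rounds has straightness error $O(1/N)$. Since categorical data take finitely many values, one might expect finite termination or exponential convergence. We rule out both for binary sequences of one fixed, large length, using exact velocities, the uniform prior and the independent initial coupling. First, we construct a single distribution whose straightness error is at least $c/k^2$ in **every** round $k\ge1$. Second, by varying the weight of one sequence in a fixed support, we keep the error above $c/N$ for $N$ rounds. The $O(1/N)$ guarantee is therefore optimal up to a constant on a fixed finite state space. When a later ODE has several solutions, both bounds hold for every choice that preserves the marginals.

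## 1 Introduction

Statistical flow matching treats a categorical variable as a point of a sphere and transports noise to one-hot vectors along geodesics [2]. Its ODE trajectories are generally curved. ReSFlow, introduced by Jia, Xu, Wang, Wu and Fan [1], straightens them with the reflow procedure of Liu, Gong and Liu [3]: each flow is fitted to the endpoints of the preceding one. The straightness errors are summable, so their minimum over $N$ rounds is $O(1/N)$.

That argument uses none of the special structure of categorical generation. In the algorithm, the prior is uniform, the first coupling is independent, and the targets are vertices of a fixed product of simplices. Only finitely many probabilities remain free. For one binary token, a single rectification already gives a straight coupling. This suggests the question: *does reflow on a fixed categorical distribution eventually stop, or at least converge quickly?*

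A counterexample faces two difficulties. We cannot choose a bad initial coupling or move the target points, so the first ODE has to produce the obstruction itself. We also cannot add a component for each additional round, because the sequence length is fixed.

We address both with a mechanism that reuses three target sequences. A small region of noise is assigned to each of them in turn, and every reassignment draws a little mass from a reservoir. Near the edge of a wedge, the amount drawn per round is arbitrarily small, so the process never ends. This gives a $c/k^2$ lower bound for one distribution. Replacing the wedge by a thin sheet gives the sharp worst-case bound $c/N$. Both results concern exact velocities and binary tokens.

## 2 Preliminaries

**Notations.** A *label* is a vector $y\in\{\pm1\}^L$. The *cube* is $(-\pi/2,\pi/2)^L$. Put $f(x)=\prod_l\cos x_l$ on the cube and $f=0$ outside it. We use the same notation on subsets of the coordinates. The norm $|\cdot|$ is the maximum norm on token coordinates and the Euclidean norm on $\mathbb R^5$.

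### 2.1 Statistical Flow Matching for Binary Tokens

A binary token lies on a quarter circle. Let $x$ be twice its angle minus $\pi/2$. Geodesics are linear in $x$, the one-hot vectors are $\pm\pi/2$, and the uniform prior on $L$ tokens has density $2^{-L}f$. Sequences carry the product metric.

Consider a coupling of the prior $X_0$ with a label $Y$, and let $g_y$ be the density of $X_0$ on the event $Y=y$. Divide positions by $1-t$ and put $s=\frac\pi2\frac t{1-t}$. The geodesic interpolation becomes the *particle* $X_0+sY$, and the flow equation becomes

$$\dot W_s=v(W_s,s),\qquad v(w,s)=\frac{\sum_y y\,g_y(w-sy)}{\sum_y g_y(w-sy)}.\tag{1}$$

For $s>\pi/2$ the translated cubes are disjoint. The velocity of a path is then a constant label, its *final label*.

### 2.2 Reflow

A Lipschitz flow cannot send a density to atoms, so we use weak rectified couplings [4]. A *reflow* is any law on Lipschitz paths that solve (1) for almost every $s$ and satisfy $\operatorname{Law}(W_s)=\operatorname{Law}(X_0+sY)$ for all $s$. Such a law exists by the superposition principle [5, Theorem 8.2.1]. It is the ODE flow whenever solutions are unique. The next coupling pairs $W_0$ with its final label.

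Start from the independent coupling $\gamma_0$ and let $\gamma_{k+1}$ be obtained from any reflow of $\gamma_k$. Write $Z_t$ for its paths in the original time. The two errors of [1, Theorem 3.3] are

$$V_k=\frac\pi8\int_0^\infty\mathbb E\|Y-v(X_0+sY,s)\|_2^2\,ds,\qquad S_k=\frac14\int_0^1\mathbb E\|\dot Z_t-(Z_1-Z_0)\|_2^2\,dt.$$

Thus $V_k$ is the minimum training loss on $\gamma_k$, and $S_k$ is the excess energy of the resulting flow. As in [1, 3], the squared transport cost drops by $S_k+V_k$. Hence

$$\sum_{k\ge0}(S_k+V_k)\le\pi^2L/4.\tag{2}$$

## 3 Construction

### 3.1 Why Reflow Can Fail to Stop

Suppose a small region with label $y^1$ passes through a reservoir with label $y^2$. Reflow sorts the two labels along each line parallel to $y^1-y^2$. The small region acquires label $y^2$, and an equal mass of the reservoir acquires $y^1$.

Two more reservoirs convert $y^2$ to $y^3$ and $y^3$ back to $y^1$. If the region has mass at most $\xi$ per line, the reservoirs last for order $1/\xi$ rounds. A fourth reservoir starts the cycle from a seed label $y^0$.

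### 3.2 Labels and Sites

We index seven *working labels* by points of $\mathbb R^5$. There are four *corners* $a^{\alpha\beta}=(\alpha,\beta,0,0,0)$, with $\alpha,\beta=\pm1$, and three further points

$$y^1=(-\tfrac12,-\tfrac12,1,0,0),\quad y^2=(0,0,0,1,0),\quad y^3=(\tfrac12,\tfrac12,0,0,1).$$

Their pairwise distances are less than $3$. Put $y^0=a^{+-}$ and call $y^0,\dots,y^3$ *active*. Define $0^+=1$, $1^+=2$, $2^+=3$, $3^+=1$, and $d_i=y^i-y^{i^+}$.

Fix $\kappa=1/100$, $\vartheta=\kappa/10$ and $s_*=10\kappa$. The five *sites* are closed balls, each with a concentric *core*.

- The *hub* $D$ has center $0$ and radius $2r$. Its core $D^\circ$ has radius $r$. It is *owned* by the class of corners.
- The *reservoir* $B_i$, for $0\le i\le3$, has center $\vartheta d_i$, radius $4r$ and core radius $3r$. It is owned by $\{y^{i^+}\}$.

### 3.3 The Target Distribution

A *pattern* assigns signs to the seven points and is constant, $\pm\alpha$, or $\pm\beta$ on the corners. The only affine relation among the points is $a^{++}+a^{--}=a^{+-}+a^{-+}$. Every pattern therefore extends uniquely to an affine function on $\mathbb R^5$.

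**Stage 1: Payload tokens.** Each payload token has a pattern, which gives its value in the working labels, and a base position.

- **Flags.** There is one for each of eight classes $C$. The *gate classes* are the set of corners, $\{y^1\}$, $\{y^2\}$ and $\{y^3\}$. The *split classes* are the sets of corners $\{\alpha=\pm\}$ and $\{\beta=\pm\}$. The pattern is $-1$ exactly on $C$. The base position is $\pi/2-4\kappa$ for $\{\alpha=+\}$ and $\{\beta=-\}$, and $\pi/2-\kappa$ otherwise.
- **Readers.** For each flag pattern and each $t\in h\mathbb Z\cap[-9\kappa,9\kappa]$, take a block of $n$ tokens with that pattern and base position $-t$.
- **Guides.** For $j=1,\dots,4$, take $m$ tokens equal to $\alpha$ on the corners and to $+1$ on $y^i$ exactly when $j\le i$. Do the same with $\beta$. All base positions are $0$.
- **Ballast.** Take $m'$ tokens equal to $+1$ only on $y^1$, with base position $1/2$.

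Let $b$ collect the base positions and $\Lambda$ the linear parts of the patterns. Put $x(z)=b+\Lambda z$. At $x(z)$, the two families of guides have average positions $z_1$ and $z_2$.

**Stage 2: Two payload laws.** For $\varepsilon,\varepsilon'\in[0,1]$, let $q^+$ give weight $\varepsilon$ to $a^{+-}$, weight $\varepsilon'$ to $a^{-+}$, and weight $1$ to the other working labels.

Call a vector $\omega$ of reader-block signs *compatible* with $z$ if it agrees with the sign of every block whose position at $x(z)$ has magnitude at least $h$. For a gate class, put $F_C(\omega)=-1$ if $\omega$ is compatible with a point in a core owned by $C$, and $F_C(\omega)=1$ otherwise. For a split class, put $F_C\equiv-1$.

Under $q^-$, guides and ballast are independent uniform signs, independent of the other tokens. With probability $e^{-n^2}$, the readers and flags are also uniform. Otherwise, each reader block receives one independent uniform sign $\omega_j$, and each flag independently equals $F_C(\omega)$ with probability $1-\theta$. Thus $q^-$ has full support.

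**Stage 3: A clock.** Append $n_c+2$ tokens and set

$$q_{\varepsilon,\varepsilon'}\ \propto\ q^-\otimes\delta_{(-1,\dots,-1)}+\eta\,q^+\otimes\delta_{(+1,\dots,+1)}.$$

Labels in the first term are called *idle*. The parameters are chosen in the order $r,h,\theta,n,m,m',n_c,\eta$, independently of $\varepsilon,\varepsilon'$. In particular, the length $L$ is fixed.

### 3.4 Lower Bounds for Categorical Reflow

There are a choice of parameters and a constant $c>0$ for which both theorems below hold. They apply to every sequence of reflows started from the independent coupling with the uniform prior.

**Theorem 3.1 (One distribution never straightens).** *For the target $q_{1,1}$,*

$$\min(S_k,V_k)\ge c/k^2\qquad\text{for every }k\ge1.$$

*In particular, the transport cost of $\gamma_k$ exceeds its limit by at least $c/k$.*

**Theorem 3.2 (The rate is sharp on a fixed support).** *For every $N\ge1$ there is $\varepsilon>0$ such that the target $q_{\varepsilon,0}$ satisfies $V_0\ge c$ and*

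$$\min(S_k,V_k)\ge c/N\qquad\text{for }1\le k\le N.$$

*Consequently, the worst case of $\min_{0\le k<N}(S_k+V_k)$ over targets on $\{\pm1\}^L$ is $\Theta(1/N)$.*

By (2), no single target can satisfy the second bound for all $N$. Appendix B contains the proofs.

## 4 Conclusion

A finite state space does not make reflow terminate or converge faster than every polynomial. For sufficiently long binary sequences, it does not improve the worst-case rate of [1] either. It remains open whether the exponent $2$ in Theorem 3.1 can be lowered toward $1$.

## A Related Work

Bansal et al. [6] give conditions under which the first rectified coupling is straight. Pham et al. [7] construct log-concave and Gaussian-mixture targets for which it is not, starting from independent Gaussian noise. They note that later rounds require new tools. For finite targets, Pierret et al. [8] show that the first flow map can be non-monotone. Theorem 3.1 gives a quantitative obstruction in all rounds for one finite target.

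We use two known principles. Rectification is monotone in one dimension [3, 9], and directions outside the span of the target differences evolve trivially [8]. We prove the versions needed here.

## B Proofs

Statements about labels and paths hold almost surely. Constants $c,C>0$ never depend on $k,\varepsilon,\varepsilon'$.

### B.1 Geometric and Probabilistic Preliminaries

The denominator of (1) is at most $1$. Keeping one pair $y\ne y'$ in the conditional variance gives

$$V_k\ge\int g_y(x)\int_0^\infty g_{y'}(x+s(y-y'))\,ds\,dx.\tag{3}$$

In particular, $V_0\ge c$ for all our targets.

**Lemma B.1 (Barriers).** *Let $A$ be a set of labels. Let $G$ be relatively open in every translate of a subspace containing all differences of labels in the support. Suppose that*

$$G+s(y-y')\subset G\qquad(y\in A,\ y'\notin A,\ s\ge0)$$

*for these labels, and that $X_0\in G$ implies $Y\in A$. Then every path starting in $G$ has velocity in $\operatorname{conv}A$ and final label in $A$.*

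*Proof.* Choose $g_{y'}=0$ on $G$ for $y'\notin A$. If the velocity lies in $\operatorname{conv}A$ up to time $s$, then $W_s-sy'\in G$ for all $y'\notin A$. By openness this persists slightly longer, so those labels do not contribute to (1). The interval on which the claim holds is therefore unbounded. ∎

**Lemma B.2 (The first round).** *Every reflow of $\gamma_0$ stays in the set where $\rho(w,s)=\sum_yg_y(w-sy)$ is positive. It is therefore the unique ODE flow.*

*Proof.* Here $\rho$ is Lipschitz and is the density of $W_s$. On any bounded time interval and for any $\xi>0$,

$$\mathbb E\int\Big|\frac d{ds}\log(\rho(W_s,s)+\xi)\Big|\,ds\le\iint\big(|\partial_s\rho|+\|\nabla\rho\|_1\big)<\infty.$$

Letting $\xi\downarrow0$ shows that $\rho(W_s,s)$ never vanishes. On $\{\rho>0\}$ the field is locally Lipschitz. ∎

In the first round, call $y$ *dead* when $f(W_s-sy)=0$, and *alive* otherwise. Each coordinate has speed at most $1$, so a dead label stays dead.

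The *clouds* at time $s$ are the sets $D+sy$ for the seven working labels, together with $B_i+sy^i$ and $B_i+sy^{i^+}$.

**Lemma B.3 (Clouds).** *For small $r$, the only intersections between clouds are the following:*

- *two clouds of the same site, before time $\vartheta/3$;*
- *$D+sy^i$ and $B_i+sy^{i^+}$, after time $2\vartheta/3$.*

*Proof.* It suffices to check the finitely many rays traced by the centers. The only difference of working labels that is a positive multiple of $d_i$ is $y^i-y^{i^+}$. The corresponding hub and reservoir rays meet at time $\vartheta$.

The active labels are affinely independent. For $i\ne j$, the vector $d_i-d_j$ involves at least three of them unless $\{i,j\}=\{0,3\}$. In that case $d_0-d_3=y^0-y^3$. A meeting at positive time would require label $y^3$ on $B_0$ and $y^0$ on $B_3$, which are not among their clouds. ∎

### B.2 The Flags

On the payload coordinates, put $\rho^\pm(w,s)=\sum_yq^\pm(y)f(w-sy)$, and let $v^\pm$ be the corresponding posterior means. Since $q^-$ has full support, $R=\rho^+/\rho^-$ is bounded by a constant $\bar R$.

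The *gap* of a flag is $\delta_C=\pi/2-s-w_C$. It decreases at twice the posterior probability that the flag is $+1$. Once it is nonpositive, all labels in $C$ are dead.

The gate classes partition the working labels. So does either complementary pair of split classes together with the three singletons. At $x(z)$ and time $0$, the gaps in these three partitions sum to $4\kappa$, $8\kappa$ and $8\kappa$. Hence all gaps are below $8\kappa$ when $x(z)$ is in the cube. For paths starting near such a point, every other payload token satisfies $|w_l|+s<1$ up to time $13\kappa$.

**Lemma B.4.** *For small $h,\theta$ and large $n$, there is $\zeta>0$ with the following property. Let $w$ be a payload path on $[0,s']$, $s'\le s_*$, with coordinate speeds at most $1$. Suppose it starts in the cube within $\zeta$ of $x(z)$ and satisfies $\int|\dot w-v^-|\le\zeta$.*

1. *If $C$ is a gate class and $z$ lies in no site it owns, then $\delta_C\le0$ for $s\ge9\kappa$.*
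2. *If $z$ lies in a core owned by the gate class $C$, or if $C$ is a split class and $z\in D$, then $\delta_C$ decreases by at most $\kappa/10$.*

*Proof.* Suppose two points are compatible with the same $\omega$. Each flag pattern differs between them by at most $3h$, because otherwise some reader threshold separates them with margin $h$. These patterns determine $z$. For small $h$, every $\omega$ compatible with $z$ therefore has $F_C=1$ in case 1 and $F_C=-1$ in case 2.

Take $\zeta\le h/8$. The uniform component of $q^-$ has posterior probability at most $e^{-n^2+O(n)}$. Consider a reader block with position at least $h$ at $x(z)$. While its tokens exceed $h/2$, the odds for its positive sign in the other component are at least $\theta^8e^{nhs}$. Indeed, each token contributes $\cos(w_l-s)/\cos(w_l+s)\ge e^{hs}$, and each flag changes the odds by a factor of at least $\theta$.

At time $h/8$ these tokens are at least $3h/4$. For large $n$ their $v^-$-velocity is positive afterwards, so they remain above $h/2$. Negative blocks are symmetric. Thus, uniformly for $s\ge h/8$, the posterior probability of a compatible $\omega$ tends to $1$ as $n\to\infty$.

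A flag has positive position, so its own likelihood favors $+1$. In case 1 its gap therefore decreases under $v^-$ at rate at least $1$ after time $h/8$. It starts below $8\kappa+5\zeta$, which proves the claim.

In case 2 the gap starts above $\kappa/2$. While it exceeds $\kappa/4$, the posterior probability of $+1$ after time $h/8$ is $O(\theta/\kappa)+o(1)$. The total decrease is at most $h/4+\zeta+O(\theta)+o(1)\le\kappa/10$. ∎

Let $\bar W_s(x)$ be the flow of $v^-$, and put $R_*(x)=R(\bar W_{s_*}(x),s_*)$. By part 2, $R_*(x(z))$ has a positive minimum $4u_*$ over the cores and over $\varepsilon,\varepsilon'$.

Write payload points as $x=x(z)+a$ with $a\perp\Lambda\mathbb R^5$. Once $m,m'$ are fixed, shrink $\zeta$ so that $R_*\ge3u_*$ over the cores whenever $|a|\le\zeta$.

### B.3 The Clock

All clock tokens move together. Write their initial positions as

$$(\pi/2-\delta_0,\ -\pi/2+\lambda-\delta_0,\ t_1-\delta_0,\dots,t_{n_c}-\delta_0).$$

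The parameters $\lambda,t_j$ are conserved in every round. We consider only $t_j\in[1/2,1]$ and $2s_*-\lambda\in[1/n_c,2/n_c]$. Let $\varphi$ be the probability density on $(0,\lambda)$ proportional to

$$\sin\delta\,\sin(\lambda-\delta)\prod_j\cos(t_j-\delta),$$

and let $\Phi$ be its distribution function. The density is log-concave. As $n_c\to\infty$, it tends to zero uniformly on compact subsets of $[0,2s_*)$, and $\max\varphi\to\infty$.

Along a first-round path, let $\delta$ be the gap of the first clock token, and put $\sigma=\delta+2s$. If $p$ is the posterior probability of the working labels, then

$$p=\frac{\eta R\varphi(\sigma)}{\varphi(\delta)+\eta R\varphi(\sigma)},\qquad\dot\delta=-2p,\qquad\dot w=v^-+p(v^+-v^-).$$

The clock *rings* if $\delta$ reaches $0$, after which $p=1$. Almost surely it rings exactly when the final label is working. Since $\varphi(\delta)\dot\delta=-\eta R\varphi(\sigma)\dot\sigma$, it rings when

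$$\int_0^sR\,d\Phi(\sigma)\quad\text{reaches the level}\quad u:=\Phi(\delta_0)/\eta.\tag{4}$$

Let $\Sigma$ be the set of initial points with the above clock parameters, $|a|<\zeta/2$ and $u_*<u<2u_*$. It is a union of five-dimensional *slices* with coordinate $z$. Below, $o(1)$ denotes a quantity made uniformly small by taking $n_c$ large and then $\eta$ small.

**Lemma B.5.** *Consider initial points with $|a|<\zeta$ and $u\ge u_*$.*

1. *If the clock rings, it does so at time $s_*-o(1)$. Then $z$ lies in a site, and all working labels outside its owner are dead.*
2. *If $z$ lies in a core and $u\le2u_*$, the clock rings.*
3. *If $(x,\delta_0)$ rings, so does every $(x',\delta_0')$ in the cube with the same clock parameters and $|x'-x|<\delta_0-\delta_0'$.*
4. *On each slice of $\Sigma$, the map $z\mapsto w(s_*)$ is Lipschitz on $D^\circ$, with constant independent of $m,m'$. For each guide $l$, the function $\sin w_l(s_*)\cos s_*-\sin x_l$ is $o(1)$ on the ringing points of $D$ and is $o(1)$-Lipschitz on $D^\circ$.*

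*Proof.* *Step 1 (Ringing times).* By (4), ringing requires $u\le\bar R$, whatever the payload position. For such levels $\delta_0=o(1)$, and $\int p\le\delta_0/2$ before ringing. Thus Lemma B.4 applies until then.

At a ring, $\Phi(\sigma)\ge u_*/\bar R$, so the time is $s_*-o(1)$. If $z$ lay in no site, $R$ would vanish after time $9\kappa$, and the integral in (4) would be $o(1)$. Together with Lemma B.4, this proves part 1.

Over the sites, Gronwall's inequality gives $w(s)=\bar W_s(x)+o(1)$. The integral in (4) is therefore $R_*(x)\Phi(\sigma)+o(1)$. This proves part 2. It also shows that ringing points have $R_*\ge u_*/2$, and that $\Phi(\sigma)\le3/4$ at the ring over a core in $\Sigma$.

*Step 2 (Two paths).* Dead labels stay dead, so $R>0$ along every path $\bar W$ with $R_*\ge u_*/2$. By compactness, $\log R$ and $v^\pm$ are uniformly Lipschitz near these paths. The constant for $v^-$ is independent of $m,m'$, because guides and ballast evolve separately under $v^-$.

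Compare a ringing path with a nearby primed path having the same clock parameters. Put

$$\Delta=\delta-\delta',\qquad X(s)=\sup_{[0,s]}|w-w'|,\qquad T(s)=2\int_0^s|p-p'|.$$

By log-concavity, $p$ is nonincreasing in $\delta$ at fixed $R$ and $s$. Changing $R$ to $R'$ changes it by at most $p|R'/R-1|$. Hence $\dot\Delta=2(p'-p)$ is the sum of a term with the sign of $\Delta$ and an error of size at most $CpX$. Part 1 gives $\int_0^{s_*}p=o(1)$. Integration and Gronwall's inequality yield

$$T(s)\le|\Delta(s)|-|\Delta(0)|+o(1)X(s),\qquad X(s)\le C_1\big(|x-x'|+T(s)\big),\tag{5}$$

where $C_1$ is independent of $m,m'$.

In part 3, both paths remain $o(1)$-close to $\bar W(x)$ until one rings. If $\Delta$ vanished by then, (5) would give $\Delta(0)\le o(1)|x-x'|$, a contradiction. So the primed clock rings first.

*Step 3 (Dependence on $z$).* Take two nearby points of $D^\circ$ in one slice, so that $\Delta(0)=0$ and $|\Delta|\le T$. Put $\Psi=\Phi(\sigma)-\Phi(\sigma')$. Both integrals in (4) equal $u$ at time $s_*$. Subtracting them and integrating by parts gives

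$$|\Psi(s_*)|\le C\Big(X(s_*)+\int_0^{s_*}|\Psi|\,ds\Big).$$

Since $\sigma,\sigma'\le2s+\delta_0$, the last integral is $o(\max\varphi)\,T(s_*)$.

At time $s_*$, both $\Phi(\sigma)$ and $\Phi(\sigma')$ lie in $[u_*/\bar R,3/4]$. The function $\varphi\circ\Phi^{-1}$ is concave, so it is at least $c\max\varphi$ on that interval. It follows that $|\Delta(s_*)|\le o(1)(X(s_*)+T(s_*))$. Now (5) gives

$$T(s_*)=o(1)|x-x'|,\qquad X(s_*)\le2C_1|x-x'|.$$

For a guide, $v^-_l=\tan w_l\tan s$, and therefore

$$\frac d{ds}(\sin w_l\cos s)=p\,(v^+-v^-)_l\cos w_l\cos s.$$

Integrating this identity and its difference along the two paths proves part 4. ∎

Let $E$ be the set of ringing points in $\Sigma$.

**Proposition B.6 (Isolation).** *In every $\gamma_k$ with $k\ge1$, a point of $\Sigma$ has a working label exactly when it lies in $E$. The paths starting in $E$ form a reflow of the restriction of $\gamma_k$ to $E$.*

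*Proof.* Let $G^+$ be the union of the open cones in Lemma B.5(3) with apex in $E$. Let $G^-$ be the union of the reversed cones $|x'-x|<\delta_0'-\delta_0$ with apex in $\Sigma\setminus E$.

Every point of the cube in $G^+$ rings. No point of $G^-$ rings: it would have $\delta_0'=o(1)$ and would satisfy the hypotheses of Lemma B.5, which would force the apex to ring. For fixed payload and clock parameters, the ringing levels in $\Sigma$ form an initial interval. Thus $G^+\cup G^-$ covers almost all of $\Sigma$.

Adding the difference of a working label and an idle label decreases $\delta_0$ by $2$ and changes each payload coordinate by at most $2$. Lemma B.1 therefore applies to both sets in every round. This proves the first claim.

Paths from $E$ remain in $E_s=E+s\operatorname{conv}(\text{working labels})$. An idle particle in $E_s$ would have started in $G^+$, which is impossible. A working particle in $E_s$ started in a slice of $\Sigma$, hence in $E$. So the particles in $E_s$ are exactly those from $E$. By equality of masses, the same holds for paths. Their marginals and velocity are therefore those of the restricted coupling. ∎

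From now on we work in $E$. It contains the cores and is contained in the sites. The prior density on it is bounded above and below. In $\gamma_1$, the reservoir $B_i$ carries $y^{i^+}$ and the hub carries corners.

### B.4 The First Labels in the Hub

A function $\Gamma$ on the hub points of $E$ *tracks* a linear form $\nu$ if, on each slice, $|\Gamma-\nu|\le r/100$ and $\Gamma-\nu$ is $1/100$-Lipschitz on $D^\circ$.

**Lemma B.7.** *For small $r$ and large $m$, the coupling $\gamma_1$ has the following properties.*

1. *For $q_{1,1}$, there are $\Gamma_1,\Gamma_2$ tracking $z_1,z_2$ such that the hub label has $\alpha=\operatorname{sign}\Gamma_1$ and $\beta=\operatorname{sign}\Gamma_2$.*
2. *For $q_{\varepsilon,0}$ with $\varepsilon$ small, there is $\Gamma$ tracking $z_1+z_2$ such that the label is $a^{++}$ where $\Gamma>C\varepsilon$ and $a^{--}$ where $\Gamma<-C\varepsilon$. The label $y^0$ has mass at least $c\varepsilon$ in $\{|z|\le r/8\}$.*

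*Proof.* *Step 1 (The functions).* Let $I_1,I_2$ be the tokens whose patterns on the corners are $\pm\alpha$ and $\pm\beta$, respectively. For $I=I_1$, $I_2$ or $I_1\cup I_2$, restrict $w$ and $f$ to $I$, and let $e$ be the restriction of $a^{++}$. Define

$$J_\pm(w,s)=\int_s^\infty f(w\mp\tau e)\,d\tau,\qquad M=J_+-J_-,\qquad\Gamma_I=\frac{\cos s_*}{8m\tan s_*}\log\frac{J_+}{J_-}(w(s_*),s_*).$$

At time $s_*$, the guides have size $O(r)$. By Lemma B.4, the two short split gaps lie in $[0.8\kappa,1.1\kappa]$ and the two long ones in $[3.8\kappa,4.1\kappa]$.

In each integral, the guide factor has logarithmic derivative at most $-cm$ in $\tau$. The remaining factor is Lipschitz and bounded below near $\tau=s_*$, independently of $m$. The normalized integrands therefore concentrate at $s_*$ as $m\to\infty$. For each guide in $I$,

$$\partial_l\log(J_+/J_-)=\tan(s_*-w_l)+\tan(s_*+w_l)+o_m(1)=2\tan s_*+O(r)+o_m(1).$$

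The other partial derivatives have bounded total size, and the logarithm is bounded when all guides vanish. Combine these facts with Lemma B.5(4), taking $\zeta$ small, and recall that the guides average to $z_1$ and $z_2$. The three functions $\Gamma_I$ then track $z_1$, $z_2$ and $z_1+z_2$.

*Step 2 (The wedge).* After time $s_*$, only corners are alive. For $q_{1,1}$ their posterior factors over $\alpha$ and $\beta$. On $I_j$ the velocity is $(p_+-p_-)e$, where $p_\pm\propto f_\pm:=f(w\mp se)$. Hence

$$\dot J_+=-2p_-f_+=-2p_+f_-=\dot J_-.$$

Thus $M$ is constant. After time $\pi/2$, its sign is the sign selected on $I_j$. This proves part 1.

*Step 3 (The sheet is thin).* Take $q_{\varepsilon,0}$ and $I=I_1\cup I_2$. Write $p_+,p_-,p_0$ for the posteriors of $a^{++},a^{--},y^0$. Let $\delta_+$ and $\delta_-$ be the short gaps, which belong to $\{\beta=+\}$ and $\{\alpha=-\}$.

Their sum decreases at rate at least $2$, so one is nonpositive by time $s_*+1.1\kappa$. The long gaps stay at least $0.8\kappa$ until $s_*+1.5\kappa$. Until then, $f(w-sy^0)\ge c$.

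The long gap of $\{\alpha=+\}$ decreases only while $a^{--}$ is alive. It is therefore bounded below as long as $a^{++}$ is alive, and the symmetric statement holds too. Each complementary pair of split gaps has a sum that decreases at rate $2$, so only one label is alive after $s_*+3\kappa$.

Before that time, $f_\pm\asymp\delta_\pm$ and $J_\pm\asymp\delta_\pm^2$ whenever $\delta_\pm>0$. The local Lipschitz constant of $J_\pm$ is then at most $C\delta_\pm$, since the integrand is supported on an interval of length at most $\delta_\pm$. Once $\delta_\pm\le0$, we have $J_\pm=0$.

The cancellation in Step 2 leaves only the terms containing $p_0$. Since $p_0f_\pm\le C\varepsilon$,

$$|\dot M|\le C\varepsilon.\tag{6}$$

After time $\pi/2$, $M$ is positive, negative or zero according as the final label is $a^{++}$, $a^{--}$ or $y^0$. At time $s_*$, both $J_\pm$ are bounded below. This proves the two implications in part 2.

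*Step 4 (The sheet has mass).* We claim that points of $D^\circ$ in one slice with labels $a^{++}$ and $a^{--}$ are at distance at least $c\varepsilon$. Suppose two such points are closer, and fix a small $\xi>0$.

Until $\delta_++\delta_-=\xi$ on the first path, the field is Lipschitz near it with a constant depending on $\xi$ but not on $\varepsilon$. If $c$ is small, at that time $|M-M'|\le\xi\varepsilon$ and $\delta_+'+\delta_-'\le2\xi$.

After a further time $\xi$, each path has lost one of $a^{++},a^{--}$. Then $M=J_+>0>M'$, and (6) gives $\delta_+^2\le C\xi\varepsilon$. From then until $s_*+1.5\kappa$,

$$\dot\delta_+=-2p_0\le-c'\varepsilon/(\delta_++\varepsilon).$$

So $\delta_+$ vanishes within time $C\sqrt\xi$. For small $\xi$, this contradicts the final label $a^{++}$.

Every line parallel to $(1,1,0,0,0)$ through $\{|z|<r/32\}$ contains intervals with $\Gamma>C\varepsilon$ and with $\Gamma<-C\varepsilon$ inside $\{|z|\le r/8\}$. By the claim, almost every such line has length at least $c\varepsilon$ of label $y^0$ between them. Integrating over lines and slices finishes the proof. ∎

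### B.5 The Later Rounds

Consider a line in a slice that is parallel to $d_i$ and meets $D$. Let $a_k$ be the integral of $g_{y^i}$ over its hub part in $\gamma_k$. Let $b_k$ be the integral of $g_{y^{i^+}}$ over its part in $B_i$. Every such line has a chord of length at least $2r$ in the reservoir core, so $b_1\ge b_*>0$.

Each ballast token has position $1/2+2z_3$, up to the small offset $a$. Its density is larger on $B_0$ than on $D$ by a fixed factor. Choose $m'$ so large that $a_1\le b_1$ on every line parallel to $d_0$.

**Lemma B.8 (One round).** *For $k\ge1$, the labels on $B_i$ lie in $\{y^i,y^{i^+}\}$. During $[\vartheta/3,2\vartheta/3]$, each hub path moves with one working label. If that label is not active, it is final. If it is $y^i$, the final label is $y^i$ or $y^{i^+}$, and it is $y^{i^+}$ whenever $a_k\le b_k$ on the path's line. Moreover,*

$$b_{k+1}=(b_k-a_k)_+.$$

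*If active hub particles of total mass $\mu$ lie on lines with $b_k\ge\max(a_k,b_*/2)$, then $\min(S_k,V_k)\ge c\mu$.*

*Proof.* Use induction on $k$. Paths remain in the union of the closed clouds and can change clouds only at intersections. Lemma B.3 gives the stated restrictions on labels.

After time $\vartheta/2$, the cloud $D+sy^i$ and the two clouds of $B_i$ are isolated from all the others. In the frame moving with $y^{i^+}$, their paths stay on lines parallel to $d_i$. Reservoir paths do so from time $0$.

On such a line, the density has the form $A(\tau-s)+B(\tau)$ and the speed is $A/(A+B)$. The cumulative mass

$$F(\tau,s)=\int_{-\infty}^\tau\big(A(\tau'-s)+B(\tau')\big)\,d\tau'$$

is Lipschitz and satisfies the transport equation almost everywhere. The path marginals have densities, so $F$ is constant along almost every path.

At time $\vartheta/2$, the hub paths occupy $F<a_k$. At the end, label $y^{i^+}$ occupies $F<b_k$. This proves the conversion rule and the recursion.

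The bound on $V_k$ follows from (3). For $S_k$, note that

$$\dot Z_t=\tfrac\pi2v-(W_s-sv).$$

A converted path has $v=y^i$ during $[\vartheta/3,2\vartheta/3]$ and $v=y^{i^+}$ after $\pi/2$. In both periods $W_s-sv$ lies over a site of the same slice, so its two values differ by less than $1$. Some coordinate of $\dot Z_t$ therefore differs by at least $\pi-1$ between two fixed time intervals. Each converted path contributes at least a constant to $S_k$. ∎

**Lemma B.9 (Persistent walls).** *Let $\Gamma$ track $\nu$. Let $A$ be a set of working labels containing all or none of the active labels, with $\nu(y-y')\ge1/2$ for working labels $y\in A$, $y'\notin A$. Suppose that in $\gamma_1$, hub points with $\Gamma>t$ have labels in $A$. Then there is a function $\widehat\Gamma$ such that:*

- *$\widehat\Gamma=\Gamma$ for $|z|\le r/2$;*
- *$\widehat\Gamma$ increases at rate at least $1/3$ along every direction $d$ with $|d|\le3$ and $\nu(d)\ge1/2$;*
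- *in every $\gamma_k$ with $k\ge1$, hub points with $\widehat\Gamma>t$ have labels in $A$.*

*Proof.* Let $P$ be the projection onto $D^\circ$, and set

$$\widehat\Gamma(z)=\nu(z)+(\Gamma-\nu)(Pz)-\tfrac1{25}(|z|-r/2)_+.$$

Then $\widehat\Gamma-\nu$ is $1/20$-Lipschitz, and $\widehat\Gamma\le\Gamma$ on the hub. The first two claims follow, as does the third for $k=1$.

Apply Lemma B.1 to $\{\widehat\Gamma>t\}$ up to time $2\vartheta/3$, while the hub clouds are isolated from the reservoirs. Paths from this set have their intermediate label in $A$. By Lemma B.8, later changes occur only between active labels. Induction completes the proof. ∎

### B.6 Proof of Theorem 3.1

In $\gamma_1$, the wedge $\{\Gamma_1>0>\Gamma_2\}$ carries $y^0$. By the choice of ballast, Lemma B.8 converts all of this label to $y^1$. The label $y^0$ never returns to the hub.

Apply Lemma B.9 with $t=0$ to $(\Gamma_2,\{\beta=+\})$ and $(-\Gamma_1,\{\alpha=-\})$. Apply it also to the opposite functions with the complementary label sets. For small $\xi$, put

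$$U_\xi=\{|z|\le r/4,\quad0<\Gamma_1<\xi,\quad-\xi<\Gamma_2<0\}.$$

With the other coordinates fixed, the map $(z_1,z_2)\mapsto(\Gamma_1,\Gamma_2)$ is a small Lipschitz perturbation of the identity. By the contraction principle it covers a fixed neighborhood of $0$. Hence $U_\xi$ has mass at least $c\xi^2$. In particular, the wedge has positive mass, and Lemma B.8 proves the case $k=1$.

The two complementary barriers show that $U_\xi$ carries only $y^1,y^2,y^3$ in every round $k\ge2$.

For $i=1,2,3$, the first two coordinates of $d_i$ are equal and have magnitude at least $1/2$. Follow a line in this direction from a point of $U_\xi$. Within distance $C\xi$, it enters the barrier for $\{\beta=+\}$ on one side and the barrier for $\{\alpha=-\}$ on the other, and it stays in them. These barriers contain no active hub labels. Thus $a_j\le C\xi$ on this line in every round $j$, and

$$b_k\ge b_*-Ck\xi.$$

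Take $\xi=c_0/k$ with $c_0$ small. Lemma B.8 gives $\min(S_k,V_k)\ge c\xi^2\ge c'/k^2$. Summing the cost decrements from round $k$ onward proves the last assertion. ∎

### B.7 Proof of Theorem 3.2

Use $\nu=z_1+z_2$. Its values are $\pm2$ on $a^{++},a^{--}$ and lie in $[-1,1]$ on the other labels. Also $|\nu(d_i)|\ge1$ for all four $i$.

Lemmas B.7 and B.9 give barriers $G_+$ and $G_-$ whose hub points always carry $a^{++}$ and $a^{--}$, respectively. An active hub point with $|z|\le r/4$ therefore has $|\Gamma|\le C\varepsilon$. Any line through it parallel to a $d_i$ enters these barriers within distance $C'\varepsilon$. On that line, $a_j\le C''\varepsilon$ in every round.

It remains to show that the active mass stays in the middle of the hub. Consider active particles starting in $\{|z|\le r'\}$, where $r'\le r/4$. At a time $s'=C_2\varepsilon$, with $C_2$ large, their positions $w$ satisfy

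$$w-s'a^{++}\in G_-,\qquad w-s'a^{--}\in G_+.$$

By marginal preservation, the paths at these positions have at least as much mass as the particles. They started in $\{|z|\le r'+3s'\}$.

Both inclusions persist along the paths, because $a^{++}$ and $a^{--}$ are extreme for $\nu$ and the barriers are monotone as in Lemma B.9. So neither label can be their intermediate label. The label $a^{-+}$ has weight zero. Their intermediate and final labels are therefore active.

Starting from Lemma B.7(2), induction gives active mass at least $c\varepsilon$ in $\{|z|\le r/8+3C_2k\varepsilon\}$ in round $k$, as long as this radius is at most $r/4$.

Take $\varepsilon=c_0/N$ with $c_0$ small. For every $1\le k\le N$, the radius is at most $r/4$ and the relevant lines satisfy

$$b_k\ge b_*-C''k\varepsilon\ge b_*/2\ge a_k.$$

Lemma B.8 gives $\min(S_k,V_k)\ge c/N$. The bound on $V_0$ follows from (3), and the matching upper bound follows from (2). ∎

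## C Limitations

The length $L$ is large and the constant $c$ is small; we do not estimate either. The construction uses binary tokens and does not cover the uniform prior on larger alphabets. The bounds concern straightness and training loss for exact reflow on constructed targets. They do not bound the sample quality of a trained one-step generator or predict its behavior on natural data.
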